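# Changing the Structure of Bayesian Nets to Fit Consistent Probability Constraints Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a logarithmic factor, how many parents per node a Bayesian network (BN) may need in order to satisfy consistent probability constraints exactly, when its structure can be changed but no variable can be added. For $m$ constraints of bounded dimension on variables with a bounded number of states, $O((m\log m)^{3/4})$ parents always suffice, whereas triangulation can take $\Omega(m)$. The exponent is optimal: for some pairwise constraints on binary variables, every BN that satisfies them has a node with $\Omega(m^{3/4})$ parents. The paper also shows that the worst case drops to $\Theta(\log m)$ when the constraints describe binary variables observed with independent noise of a fixed rate in $(0,1/2)$.

## 1 FITTING THE STRUCTURE TO THE CONSTRAINTS

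Consider a BN $G=(G_S,G_P)$ over finite-valued variables $x=(x_1,\dots,x_n)$, with structure $G_S$, conditional probability tables (CPTs) $G_P$ and joint probability distribution (JPD) $P(x)$. A constraint $R_j(y^j)$ prescribes the marginal distribution of a subset $y^j\subseteq x$, its *scope*. The set $R=\{R_1,\dots,R_m\}$ is *consistent* if some JPD has all these marginals. Let $r$ be the largest size of a scope, and let $M\ge2$ be the total number of entries in the tables $R_j$. Peng and Zhang [1], following [2], seek a BN $G'$ whose JPD $P'$ has three properties:

- **C1:** $P'(y^j)=R_j(y^j)$ for every $j$;
- **C2:** $G'$ has the same structure as $G$;
- **C3:** subject to these, $P'$ is closest to $P$.

When C1 and C2 are incompatible, their algorithm E-IPFP-SMOOTH alters the constraints. They end by posing the opposite problem, which is to keep the constraints and alter the structure. We therefore keep C1 and replace C2 by

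- **C2′:** $G'$ has the same variables as $G$, and each node gains at most $k$ parents.

Our question is how large $k$ must be. Our constructions do not optimize C3, and our lower bounds hold whether or not it is imposed.

Sun [3] defines inconsistency between constraints and structure and develops methods for overcoming it. The best general bound on $k$ known to us comes from triangulating the graph that joins variables with a common scope. Consistent constraints can always be met on the triangulated graph; this goes back to Vorob'ev [4] and appears as Theorem 2 of Budroni, Miklin and Chaves [5]. It gives $k$ equal to the treewidth, which is $\Omega(m)$ when the scopes are the edges of a cubic expander.

No structure chosen from the scopes alone can do better. Take pairwise scopes and a topological order of such a structure. Suppose $u$ precedes $v$ and they are joined by a path of scopes whose interior comes after $v$. The constraints can make the variables on the path copies of one fair coin and all others constant, so $u$ must be a parent of $v$. These pairs are the edges of the graph triangulated by elimination in reverse order. Hence some node has at least as many parents as the treewidth.

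We show that a structure chosen from the *values* of the constraints does much better. For bounded tables, the worst case is $m^{3/4}$ up to a factor $O((\log m)^{3/4})$ (Theorems 1 and 2).

The construction starts from a JPD $Q$ that satisfies $R$ and has a support $S$ of at most $M$ points. Any vertex of the polytope of solutions will do, since $R$ consists of $M$ linear equations (compare [6]). After conditioning on a few *hub* variables, each point of $S$ is a sparse modification of a base assignment. Under $Q$ these modifications exclude one another, which is expensive to enforce. But a constraint cannot tell whether two modifications occur together unless both touch its scope. We let them overlay each other, and enforce exclusion only locally.

We assume that every variable lies in some scope. Any other variable can keep its CPT, and no new CPT will depend on it. Put

$$K=\left\lceil 2M^{1/2}m^{1/4}(\ln M)^{3/4}\right\rceil,\qquad \sigma=\frac{4m\ln M}{K},\qquad \mu=\frac{2M\ln M}{K},\tag{1}$$

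so that $\mu^2\sigma\le K$. Let $H$ denote entropy, in nats, under the *uniform* distribution on $S$.

Given a set $W$ of hubs, a *cell* $C$ is a class of points of $S$ that agree on $W$. Its *base* $b$ gives each variable a value that is most frequent among the points of $C$; the base need not belong to $S$. For $s\in C$, let $D(s)$ be the set of variables on which $s$ differs from $b$. Given also an order of the variables, we use the following terms within each cell.

- $C_u$ is the set of $s\in C$ for which $u$ is the first variable of $D(s)$. We call $u$ a *head* if $C_u\ne\emptyset$.
- The *territory* of a head $u$ is $T_u=\bigcup_{s\in C_u}D(s)$.
- $U(v)$ is the set of heads $u$ before $v$ with $v\in T_u$.
- Two heads *conflict* if some scope meets both territories. The *guards* of a head $v$ are the earlier heads that conflict with it. They include $U(v)$.
- $E_v$ is the event that all guards of $v$ take their base values.

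**OVERLAY**$(G,R)$ {

1. Find $Q$ satisfying $R$ with support $S$, $|S|\le M$;
2. Choose the hubs:
   - 2.1. let $W$ be a union of at most $K$ scopes such that any two points of $S$ that agree on $W$ differ on at most $\sigma/2$ scopes;
   - 2.2. while some scope has $H(y^j\mid W)>(\ln M)/K$, add it to $W$;
3. Move the hubs to the front of a topological order of $G$, preserving their relative order. Link each hub to all later variables, and give the hubs the JPD $Q(W)$;
4. Given that the hubs indicate the cell $C$, generate each remaining variable $v$ in order:
   - 4.1. if some $u\in U(v)$ has *fired*, draw $v$ from $Q(v\mid C_u,\ \text{the earlier values in }T_u)$;
   - 4.2. otherwise, if $v$ is a head and $E_v$ holds, then with probability $\lambda_v=Q(C_v\mid C)/P'(E_v\mid C)$ let $v$ fire and draw it from $Q(v\mid C_v)$;
   - 4.3. if $v$ has not been drawn, give it its base value;
5. Return the BN with these CPTs; }

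Conditioning $P'$ on $C$ means conditioning on the hub values of $C$. The event $E_v$ involves only earlier variables, so its probability is defined when Step 4.2 needs it. CPT rows of probability zero are filled arbitrarily.

We first show that Step 2 makes the modifications sparse in two senses.

**Lemma 1.** *Step 2 can be carried out, and it ends with $|W|\le2rK$. Afterwards,*

*(a) each $D(s)$ meets at most $\sigma$ scopes;*

*(b) each scope meets $D(s)$ for at most $\mu$ points $s\in S$, counted over all cells.*

**Proof.** Draw $K$ scopes independently and uniformly. Two points that differ on more than $\sigma/2$ scopes agree on all those drawn with probability at most $e^{-K\sigma/(2m)}=M^{-2}$. There are fewer than $M^2$ pairs, so some draw meets the requirement of Step 2.1. Enlarging $W$ preserves it. Each pass of Step 2.2 raises $H(W)$ by more than $(\ln M)/K$, and $H(W)\le\ln M$. So there are at most $K$ passes.

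If more than half of the points of a cell share a value on $y^j$, then the base has that value. Hence, if $D(s)$ meets $y^j$, at least half of the points of the cell of $s$ differ from $s$ on $y^j$. Averaging over the cell, the number of scopes met by $D(s)$ is at most twice the mean number on which a point of the cell differs from $s$. This gives (a).

For the same reason, each $s$ with $D(s)$ meeting $y^j$ contributes at least $(\ln2)/|S|$ to $H(y^j\mid W)$. There are thus at most $M\ln M/(K\ln2)\le\mu$ such points, which gives (b). □

**Theorem 1.** *For any BN $G$ and any consistent $R$, OVERLAY returns a BN on the same variables that satisfies $R$ exactly and in which each node gains at most*

$$(3r+2)\left\lceil 2M^{1/2}m^{1/4}(\ln M)^{3/4}\right\rceil$$

*parents. All arcs of $G$ can be kept, except that arcs from non-hubs to hubs are reversed. If $r$ and the numbers of states are bounded, the bound is $O((m\log m)^{3/4})$.*

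**Proof.** In the first three parts, fix a cell $C$ and condition all probabilities on it.

*Step 4 is well defined.* A head that fires takes a value different from its base value, so it prevents every later conflicting head from firing. Therefore

$$\text{no scope meets the territories of two fired heads.}\tag{2}$$

In particular these territories are disjoint, and the head $u$ in Step 4.1 is unique. Variables outside them keep their base values.

We claim, by induction along the order, that $\lambda_v\le1$ and that each head $v$ fires with probability $Q(C_v\mid C)$. The event $E_v$ can fail only if an earlier head has fired. The sets $C_u$ are disjoint, so

$$P'(E_v\mid C)\ \ge\ 1-\sum_{u\text{ before }v}Q(C_u\mid C)\ \ge\ Q(C_v\mid C)>0 .$$

Thus $\lambda_v\le 1$. On $E_v$ no member of $U(v)$ has fired, so Step 4.2 applies. Hence $v$ fires with probability $\lambda_vP'(E_v\mid C)=Q(C_v\mid C)$.

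*The constraints hold.* If $u$ fires, all later variables of $T_u$ are generated by Step 4.1 with this $u$. By the chain rule, the values on $T_u$ then follow $Q(\cdot\mid C_u)$. Points of $C_u$ equal $b$ outside $T_u$, so these values identify one point $s\in C_u$, which we call *selected*. Each $s\in C$ other than $b$ is therefore selected with probability $Q(s\mid C)$.

Let $a$ be a value of $y^j$ other than its base value. By (2), the generated value of $y^j$ is $a$ exactly when some selected point has value $a$ on $y^j$. Also by (2), at most one such point is selected. Hence

$$P'(y^j=a\mid C)=\sum_{s\in C:\ s(y^j)=a}Q(s\mid C)=Q(y^j=a\mid C).$$

Equality at the base value follows by taking complements. Averaging over cells gives C1.

*Step 4 reads few variables.* Firing can be recognized from the values alone:

$$u\text{ has fired}\iff u\text{ is off its base value and all of }U(u)\text{ are at theirs.}\tag{3}$$

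The forward direction holds because the members of $U(u)$ are guards of $u$. Conversely, if they are all at their base values, none of them has fired, so only Step 4.2 can have moved $u$.

By (3), the rule for $v$ is a CPT. Apart from the hubs, it reads only the guards of $v$ and, for each $u\in U(v)$, the set $U(u)$ and the part of $T_u$ before $v$.

*Counting over all cells.* A guard of $v$ is specified by three choices:

- a point $s$ with $v\in D(s)$;
- a scope met by $D(s)$;
- a point $s'$ with $D(s')$ meeting that scope, the guard being the first variable of $D(s')$.

By Lemma 1, $v$ has at most $\mu^2\sigma$ guards over all cells.

Each pair $(C,u)$ with $u\in U(v)$ accounts for a different point $s$ with $v\in D(s)$, so there are at most $\mu$ such pairs. For each of them, $|U(u)|\le\mu$ and $|T_u|\le r\sigma|C_u|\le r\sigma\mu$. We may assume $\sigma\ge1$, since otherwise there are no heads. The number of variables read is then at most

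$$2rK+\mu^2\sigma+\mu(\mu+r\sigma\mu)\ \le\ 2rK+(r+2)\mu^2\sigma\ \le\ (3r+2)K .$$

Finally, every arc of $G$ other than those from non-hubs to hubs respects the new order and can be retained. The reversals of the excepted arcs are supplied by Step 3. □

Taking $G$ with no arcs turns Theorem 1 into a bound on the total number of parents.

Some reversal of arcs is unavoidable. Let exactly one of the bits $x_1,\dots,x_m$ equal 1, uniformly at random, and let $z_i=x_1+\dots+x_i$. The $m$ marginals on $(x_1,z_1)$ and $(z_{i-1},x_i,z_i)$, $i\ge2$, determine this JPD. If $G$ is the chain $x_1\to\dots\to x_m\to z_1\to\dots\to z_m$ and all its arcs are kept, then $x_m$ needs all $m-1$ of its predecessors as parents.

Two devices above are borrowed. Step 2.2 is an entropy increment of the kind used in pinning lemmas [7,8]. Dividing a target probability by the probability of being unblocked, as in Step 4.2, is used in online contention resolution [9].

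## 2 CONSTRAINTS THAT FORCE DENSE STRUCTURES

We now show that the exponent $3/4$ cannot be lowered, whatever order of the variables is used. We construct $O(q^4)$ pairwise constraints on $\Theta(q^3)$ binary variables that are satisfied by only one JPD. In any order, a constant fraction of the pairs of early variables exclude each other in a way that no other early variable can explain. Each such pair needs an arc.

Let $q$ be an odd prime. Let $V$ be the space of the $q^3$ polynomials $f(t)$ of degree at most 2 over $\mathbb F_q$, and fix $A\subset\mathbb F_q$ with $|A|=(q-1)/2$.

- A *point* is a triple $s=(i,a,f)\in\mathbb Z_3\times A\times V$, and $i$ is its *layer*. There are $N=3|A|q^3$ points.
- The *context* of $s$ is $(i,a,f(a))$. There are $3|A|q\le\frac32q^2$ contexts.
- The points of a context form a $q\times q$ grid, with row index $f(a+1)$ and column index $f(a-1)$. Its rows and columns are its *lines*.

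Each layer has $(q-1)q^2$ lines, so we can give the lines $\ell$ of a layer distinct labels $f_\ell\in V$. Any such labelling will do. The *remote points* of a line $\ell$ of layer $i$ are

$$(i+1,a,f_\ell),\qquad a\in A .$$

Their contexts, which are distinct, are the *remote contexts* of $\ell$. Three facts follow.

- **F1.** Each point is a remote point of at most one line.
- **F2.** Two lines share at most two remote contexts, because distinct members of $V$ agree on at most two arguments.
- **F3.** Let $c$ be a remote context of $\ell$, and let $\ell'$ be a line of $c$. Then $c$ is the only context that is an own or remote context of both. Indeed, if $\ell$ is in layer $i$, its contexts lie in layers $i$ and $i+1$, while those of $\ell'$ other than $c$ lie in layer $i+2$.

Draw a point $s$ uniformly. For each context $c$, let $w_c=1$ if $s$ lies in $c$. For each line $\ell$, let $x_\ell=1$ if $s$ lies on $\ell$ or is a remote point of $\ell$. All other values are 0. This defines a JPD $Q^*$ on at most $3q^3$ binary variables.

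Let $R^*$ consist of the marginals of $Q^*$ on the following pairs:

1. any two context variables;
2. for each context $c$, any two among $w_c$ and the variables of the lines of $c$;
3. for each remote point $s$ of a line $\ell$, the variable $x_\ell$ paired with the variable of the context, of the row, and of the column of $s$.

These three kinds number at most $\frac98q^4$, $3q^4$ and $\frac92q^4$. So $R^*$ has at most $9q^4$ constraints.

**Lemma 2.** *$Q^*$ is the only JPD that satisfies $R^*$.*

**Proof.** Let $P'$ satisfy $R^*$. All statements below hold almost surely under $P'$.

The events $w_c=1$ are pairwise disjoint and their probabilities sum to 1, so exactly one context is *active*. The constraints fix $P'(x_\ell=w_c=1)$ for the own and remote contexts of $\ell$, and these numbers sum to $P'(x_\ell=1)$. Hence

$$x_\ell=1\ \text{ only if the active context is an own or remote context of }\ell.\tag{4}$$

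By F1, two lines of $c$ can both equal 1 under $Q^*$ only at a point of $c$, and so only where they cross. The constraints therefore make the rows of $c$ mutually exclusive. They also give $\sum_\ell P'(x_\ell=w_c=1)=P'(w_c=1)$, where the sum is over the rows of $c$. So exactly one row of the active context equals 1, and likewise exactly one column. Let $s^*$ be the point where they cross.

For each point $s$, the event $s^*=s$ implies that the row and column of $s$ both equal 1, which has probability $1/N$. Since there are $N$ points, $s^*$ is uniform.

It remains to determine $x_\ell$ when a remote context $c$ of $\ell$ is active. Let $s$ be the remote point of $\ell$ in $c$, with row $\ell'$ and column $\ell''$. By F3 and the constraints of the third kind, each of the events

$$\{x_\ell=x_{\ell'}=1\},\qquad\{x_\ell=x_{\ell''}=1\},\qquad\{x_\ell=w_c=1\}$$

has probability $1/N$. By (4) and F3, the first two are contained in the third, so all three coincide. Together they imply $s^*=s$, which also has probability $1/N$. Thus, in context $c$, $x_\ell=1$ exactly when $s^*=s$. Every variable is now the same function of a uniform point as under $Q^*$. □

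Next we need to know that a set of lines cannot cover too many of its own remote points. Identify each line with the set of its $q$ polynomials. The calculation below is of the kind that gives the spectrum of Wenger graphs [10].

**Lemma 3.** *For any $F\subseteq V$ and any set $B$ of lines of one layer,*

$$\sum_{\ell\in B}|\ell\cap F|\ \le\ \frac{|B||F|}{q^2}+2q^2\sqrt{|B|}.$$

**Proof.** The lines of a layer are the cosets in $V$ of the spans of $p_{a,d}(t)=(t-a)(t-a-d)$, for $a\in A$ and $d=\pm1$. Let $\Pi_{a,d}$ average a function on $V$ over these cosets. It preserves the additive character given by a linear functional $\xi$ if $\xi(p_{a,d})=0$, and annihilates it otherwise. For $\xi\ne0$,

$$\xi(p_{a,d})=\xi(t^2)-(2a+d)\,\xi(t)+a(a+d)\,\xi(1)$$

is a nonzero polynomial in $a$ of degree at most 2, since $q$ is odd. So each nontrivial character is preserved for at most four pairs $(a,d)$.

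Apply Parseval's identity to $g=\mathbf 1_F-|F|/q^3$, with the counting norm on $V$. Summing over all lines of the layer,

$$\sum_\ell\Big(|\ell\cap F|-\frac{|F|}{q^2}\Big)^2=q\sum_{a,d}\|\Pi_{a,d}\,g\|^2\le4q\|g\|^2\le4q^4 .$$

The Cauchy–Schwarz inequality over $\ell\in B$ gives the claim. □

**Theorem 2.** *For every sufficiently large prime $q$, any BN on the variables of $R^*$ that satisfies $R^*$ has at least $q^6/1600$ arcs, and has a node with at least $q^3/400$ parents. Consequently, for every large $m$, some consistent set of at most $m$ pairwise constraints on binary variables forces a node with $\Omega(m^{3/4})$ parents.*

**Proof.** By Lemma 2, the JPD of the BN is $Q^*$. Fix a topological order, and let $B$ be the first $\lfloor q^3/4\rfloor$ lines in it. Context variables may appear anywhere in the order.

Call a remote point of $\ell\in B$ *private* if neither its row nor its column is in $B$. By F1, $x_\ell$ is the only variable of $B$ that equals 1 at such a point.

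*There are many private points.* Let $B_i$ be the part of $B$ in layer $i$, and let $F_i$ be its set of labels. A remote point of a line of $B_i$ that is not private lies on a line of $B_{i+1}$ and has its polynomial in $F_i$. By Lemma 3 and $|F_i|,|B_{i+1}|\le q^3/4$, there are at most $q|B_{i+1}|/4+q^{7/2}$ of these. The number of private points is therefore at least

$$|B|\,\frac{q-1}{2}-\frac{q|B|}{4}-3q^{7/2}=(1-o(1))\frac{q^4}{16}.$$

They lie in at most $\frac32q^2$ contexts. By convexity, at least $(1-o(1))q^6/768$ unordered pairs of them share a context. The two points of such a pair are remote points of different lines, and by F2 each pair of lines arises at most twice. So at least $(1-o(1))q^6/1536$ pairs of lines of $B$ have private points in a common context.

At most three line variables equal 1 at any point. Hence at most $3N=O(q^4)$ pairs of line variables are ever 1 together. Discard those pairs. For large $q$, at least $q^6/1600$ pairs remain.

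*Each remaining pair is joined by an arc.* Let $\ell,\ell'$ be such a pair, with $\ell$ first, and let $s,s'$ be their private points in a common context. The predecessors of $x_{\ell'}$ are context variables and members of $B$. So $s$ and $s'$ give the same value to every predecessor except $x_\ell$.

Suppose $x_\ell$ is not a parent of $x_{\ell'}$. Then $s$ and $s'$ select the same row of the CPT of $x_{\ell'}$. That row gives $x_{\ell'}=1$ positive probability, because $s'$ has positive probability. The values of the predecessors at $s$ also have positive probability, and they include $x_\ell=1$. Hence $Q^*(x_\ell=x_{\ell'}=1)>0$, although such pairs were discarded.

All these arcs lie within $B$, so some node has at least $(q^6/1600)/(q^3/4)=q^3/400$ parents. For general $m$, Bertrand's postulate gives a prime $q$ with $9q^4\le m\le144q^4$. □

Theorems 1 and 2 locate a threshold. On $n$ binary variables, $O(n^{4/3})$ pairwise constraints can force a constant fraction of all possible arcs, while $o(n^{4/3}/\log n)$ consistent pairwise constraints never can.

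Zero entries in the tables are not essential to Theorem 2. The JPDs of BNs with fewer than $q^3/400$ parents per node form a compact set. The bound therefore persists for all tables sufficiently near $R^*$, including marginals of strictly positive JPDs.

## 3 SMOOTHED CONSTRAINTS

A fixed amount of noise changes the answer completely. In this section the variables take values $\pm1$. For $0<\eta<1/2$, let $\nu_s$ be the distribution obtained from an assignment $s$ by flipping each variable independently with probability $\eta$. Call $R$ *$\eta$-noisy* if it is satisfied by $\sum_sQ(s)\nu_s$ for some JPD $Q$.

This covers a case of the SMOOTH update of [1], which mixes each constraint with the corresponding marginal of the current JPD. Suppose consistent pairwise constraints are each mixed once with the uniform distribution, retaining weight $\alpha\in(0,1)$. All their first and second moments are multiplied by $\alpha$. The same happens if we take a solution, negate all variables together with probability $\eta=(1-\sqrt\alpha)/2$, and then apply independent noise of rate $\eta$. So the smoothed constraints are $\eta$-noisy.

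The idea now is to make the noise on a few hubs spell out the identity of $s$, without changing the distribution of any $r$ variables. Carrying a message in parities is a standard device of steganography [11]. Formula (5) below makes it exactly invisible to the constraints.

Put $L=\lceil\log_2M\rceil$ and $h=\lceil\ln(4r+2)/(2\eta)\rceil$. The hubs will form $L$ *blocks*, each made of $2r+1$ *pieces* of $h$ variables. Within a block, let $z_i$ be the product of the variables in piece $i$, and let $e_i$ be its mean under $\nu_s$. For a sign $\tau$, define

$$\phi_{s,\tau}(z)=2^{-(2r+1)}\Big(1+\tau\prod_{i=1}^{2r+1}z_i\Big)\sum_{|I|\le r}\ \prod_{i\in I}e_iz_i ,\tag{5}$$

where $I$ ranges over subsets of $\{1,\dots,2r+1\}$, including the empty set.

**EMBED**$(G,R,\eta)$ {

1. Find $Q$ with at most $M$ support points such that $\sum_sQ(s)\nu_s$ satisfies $R$, and give these points distinct codes $\tau(s)\in\{\pm1\}^L$;
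2. Take the first $(2r+1)hL$ variables in a topological order of $G$ as hubs, and link each to all later variables;
3. Define $P'$ by the following experiment:
   - 3.1. draw $s$ from $Q$;
   - 3.2. independently for each block $l$, draw $z$ from $\phi_{s,\tau_l(s)}$, then draw the pieces independently from $\nu_s$ conditioned on their products $z_i$;
   - 3.3. draw the non-hubs independently from $\nu_s$;
4. Return the BN with the CPTs extracted from $P'$; }

If there are too few variables for Step 2, we use the complete structure, which represents every JPD.

**Theorem 3.** *For any BN $G$ on binary variables and any $\eta$-noisy $R$, the constraints can be satisfied exactly by keeping all arcs of $G$ and adding at most $(2r+1)hL$ parents to each node. For fixed $r\ge2$ and $\eta\in(0,1/2)$ this is $O(\log m)$, and $\Omega(\log m)$ is necessary in the worst case.*

**Proof.** The marginal of $\sum_sQ(s)\nu_s$ on a scope depends only on the marginal of $Q$ on that scope. So Step 1 is possible by the vertex argument of Section 1.

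We have $|e_i|=(1-2\eta)^h\le1/(4r+2)$. The nonconstant terms of the sum in (5) therefore have total absolute value at most

$$\Big(1+\frac1{4r+2}\Big)^{2r+1}-1<1,$$

so $\phi_{s,\tau}\ge0$. Multiplication by $\prod_iz_i$ sends monomials of degree at most $r$ to monomials of degree at least $r+1$. Hence $\phi_{s,\tau}$ sums to 1 and gives $\prod_{i\in I}z_i$ the mean $\prod_{i\in I}e_i$ whenever $|I|\le r$.

It follows that, given $s$, any $r$ pieces of a block have the same joint distribution as under $\nu_s$. The same is then true of any $r$ variables. Averaging over $s$ gives C1.

By (5), the product of all variables in block $l$ equals $\tau_l(s)$. So the hubs determine $s$, and the other variables are independent given the hubs. Thus $P'$ factorizes on the structure of Step 2. For fixed $r$ we have $M\le2^rm$, which gives the upper bound.

For the lower bound, constrain all $m=\binom n2$ pairs of $n$ variables. The first and second moments of JPDs fill a set with nonempty interior in $\mathbb R^{n+m}$. Noise rescales these coordinates by nonzero factors, so the same holds for $\eta$-noisy constraints. The moments of BNs with at most $k$ parents per node lie in finitely many polynomial images of cubes of dimension at most $n2^k$. These have measure zero unless $n2^k\ge n+m$. Almost every such set of constraints therefore needs $k\ge\log_2\frac{n+1}2\ge\frac12\log_2\frac m2$. □

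These results concern the number of parents, not running time. Step 1 of either algorithm is a linear program with exponentially many columns, and deciding consistency is already NP-complete for pairwise constraints [6]. They also depend on keeping the set of variables fixed, since one added node with $M$ states could simply name a point of $S$.

Two questions remain open here. One is whether the factor $(\log m)^{3/4}$ in Theorem 1 can be removed. The other is how close to the original JPD, in the sense of C3, a network can stay when it is limited to the number of parents that Theorem 1 allows.
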